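# When Myopic Bayesian Learning Passes for Exact Nash Play: or the Beholder Who Is Unsure of the Players' Beliefs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Myopic Bayesian players with diffuse private payoffs learn Nash equilibrium in beliefs. They never randomize, so their strategies cannot approach a mixed equilibrium. I show that their actual play nevertheless converges, in total variation, for an observer who knows the payoffs exactly but is slightly unsure of the beliefs. The stage game is any finite game. Each player has a permanent private payoff added to each of her own actions. These payoffs are independent across players and have positive Lipschitz densities on compact convex sets. The players' common Bayesian forecasts carry random errors that the observer does not see. The errors are summable, decay subexponentially, and may be arbitrarily small. For almost every payoff profile, on the event that forecasts converge, the observer's law for the entire future merges with independent repetition of an exact Nash equilibrium of the true game. On that event, each prespecified almost sure test of eventual Nash play is passed under almost every realization of the errors. The event has probability one when the equilibrium is unique.

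JEL Classification Numbers: C72, C73, D82, D83.

Keywords: Bayesian learning, types, mixed strategies, merging, purification.

## 1. Introduction

Do rational learners come to play a Nash equilibrium, or do they only come to expect one? Kalai and Lehrer (1993) obtain convergence of play, under an absolute continuity assumption that fails in the basic examples with a continuum of payoff types. Jordan (1991) allows such a continuum, but obtains convergence of expectations. When the equilibrium is mixed, his players go on choosing pure actions forever.

Nyarko (1998a) argues that this is the right kind of result. A player's true strategy depends on how much of her randomization the modeler writes into her type. His axiom TIGER asks that conclusions not depend on this choice. Convergence of beliefs obeys the axiom, and convergence of true strategies does not. He concludes that the theory should confine itself to beliefs.

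There is, however, another object that no reformulation of types can change: the joint distribution of the payoffs and the realized path (Nyarko's Lemma 6.1). So we may ask a question about actual play that respects his axiom. Hand a statistician the true payoffs and the infinite record of play. Can she tell that it was produced by learners, and not by players who know the game and randomize according to its equilibrium?

If she also knows the players' beliefs exactly, she can, since she can compute every action in advance. This paper shows that an arbitrarily small doubt about those beliefs can reverse the answer.

The setting is Jordan's model of myopic players, with any finite numbers of players and actions. Private payoffs are drawn once, independently, from regular densities, and enter additively. The players' common forecast at date $t$ differs from the Bayesian one by random factors of size $1+O(\varepsilon_t)$. The sequence $\varepsilon_t$ is summable and subexponential, for instance $\varepsilon_t=10^{-100}e^{-\sqrt t}$. The observer knows everything except these factors.

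The main result, Theorem 6.1, holds for almost every payoff profile, on the event that forecasts converge. It says that the observer's law of play is absolutely continuous with respect to eventual exact Nash play. Her prediction of the whole infinite future therefore converges in total variation to the repetition of one exact equilibrium of the true game. This is a conclusion of the Kalai–Lehrer kind for Jordan's players.

It follows that the strong law, the law of the iterated logarithm, and any other prespecified almost sure property of eventual equilibrium play hold for these deterministic learners, under almost every realization of the errors. The proviso that forecasts converge is automatic when the equilibrium is unique. It can also be met near any regular equilibrium when the payoff uncertainty is small.

Section 2 gives an example. Section 3 discusses earlier work. Sections 4 and 5 describe the players and the observer, and Section 6 states the results. Section 7 concludes. The example is worked out in Appendix A, and the other proofs are in Appendix B.

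## 2. An Example with Three Observers

**Example 2.1.** Consider matching pennies, with a private bonus to Player A for TOP and a private bonus to Player B for LEFT. The bonuses determine thresholds $x$ and $y$. Player A prefers TOP when her forecast $q$ of LEFT exceeds $x$. Player B prefers LEFT when her forecast $p$ of TOP is below $y$. The unique Nash equilibrium is $p=y$, $q=x$. Let $N$ be the law of its infinite independent repetition.

The players are myopic and have a common prior. Under it, $x$ and $y$ are independent and uniform on $[\alpha,\alpha+\eta]$ and $[\beta,\beta+\eta]$. After any history the remaining thresholds form intervals $[\alpha_t,\alpha_t+k_t]$ and $[\beta_t,\beta_t+l_t]$. The Bayesian equilibrium forecasts are the unique solution of

$$q_t=\alpha_t+k_tp_t,\qquad p_t=\beta_t+l_t(1-q_t).\tag{1}$$

There are no forecast errors in this example. Consider three observers.

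**O1** knows the prior but not the payoffs. Her forecasts converge to the equilibrium. This is Jordan's result.

**O2** knows the prior and the payoffs. For her, play is a single path, which is singular with respect to $N$.

**O3** knows the payoffs and $\eta$, but not the location of the prior. She regards $(\alpha,\beta)$ as uniform on $[x-\eta,x]\times[y-\eta,y]$. Let $P$ be her law of play.

**Proposition 2.1.** *There are constants $\eta_0>0$ and $C$ such that, for all $(x,y)\in[1/3,2/3]^2$ and $0<\eta\le\eta_0$,*

$$P(D)\le(1+C\eta)\,N(D)\quad\text{for every Borel set }D\text{ of infinite paths.}$$

Note the following.

a. From the first period, O3 sees play within $C\eta$ of exact equilibrium play, in total variation over the infinite horizon.

b. The equilibrium is that of the true game. The repeated equilibrium of any other pair of thresholds, however close, is singular with respect to $P$.

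c. Fix $(x,y)$ and an event of $N$-probability one. For almost every location of the prior, the one path that the players produce lies in that event.

## 3. Further Comments and Related Literature

Jordan (1993) points out the gap between convergence of expectations and convergence of strategies. Nachbar (1997, 2005) and Foster and Young (2001) prove that optimization and prediction can conflict, and Norman (2022) examines the reach of Nachbar's argument. Nothing here contradicts these results. Our players do not learn to predict one another's pure strategies.

Nyarko (1998b) extends convergence of beliefs beyond common priors. Jordan (1992) gives conditions for an exponential rate, and Lemma 9.5 below is a relative of that result. To my knowledge, the published positive results on the realized path with diffuse payoffs concern empirical frequencies, as in Nyarko (1994). Correct frequencies are one almost sure property of equilibrium play. Theorem 6.1 delivers each such property.

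Other papers obtain mixed behavior by changing the players. Fudenberg and Kreps (1993), following Harsanyi (1973), give them new private payoff shocks in every period. Foster and Young (1996) give beliefs a small random component. Foster and Young (2003) and Noguchi (2015) use smoothed, approximately optimal responses. The conclusions concern equilibria of perturbed games, or approximate equilibria. Here payoffs are drawn once, responses are exactly optimal, and the limit is an exact equilibrium in total variation. Proposition 6.3 explains why private randomness cannot give this conclusion.

Several ideas come from elsewhere. The subdivision of intervals in (1) is a form of posterior matching (Shayevitz and Feder, 2011). The dependence of the resulting code on a parameter recalls Katok's example (Milnor, 1997). Varying a parameter to make a fixed point typical is a familiar method in dynamics (see Schnellmann, 2011). The existence and Jacobian of the cuts in Lemma 9.3 are standard in optimal transport (Aurenhammer, Hoffmann and Aronov, 1998; Kitagawa, Mérigot and Thibert, 2019). The order of quantifiers, first the test and then a random belief, is that of Sandroni (2003). Unlike his randomization, ours does not depend on the test.

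## 4. The Repeated Game and the Players' Beliefs

$I$ is a finite set of players, $A_i$ is a finite set of at least two actions, and $A=\prod_iA_i$. Dates are $t=0,1,\dots$. A path is $z\in Z=A^\infty$, and $z(t)=(z_0,\dots,z_{t-1})$. Actions are publicly observed. Discount factors are zero, so each player maximizes her current expected payoff at every date.

For a finite set $S$, let $V(S)$ be $\mathbb R^S$ modulo constant vectors, with Lebesgue measure. Write

$$v^{ab}=v(a)-v(b),\qquad |v|=\max_{a,b}v^{ab}.$$

On probability vectors, $|\cdot|$ is the $\ell^1$ norm. On measures, $\|\cdot\|$ is the total variation norm.

Player $i$ has payoff $u_i(a)+\theta_i(a_i)$. The functions $u_i$ are arbitrary and commonly known. The attribute $\theta_i\in V(A_i)$ is private and is drawn once.

**Assumption 4.1.** *The attributes are independent, with law $\pi=\otimes_i\pi_i$. Each $\pi_i$ is carried by a compact convex set $\Theta_i$ with nonempty interior, on which it has a strictly positive Lipschitz density.*

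For a mixed action profile $\sigma$, define the *cut* $y_i(\sigma)\in V(A_i)$ by $y_i(\sigma)(a)=-u_i(a,\sigma_{-i})$. A best response maximizes $\theta_i-y_i(\sigma)$. Ties are broken in a fixed order.

Given $S=\prod_iS_i\subseteq A$, a superscript $S$ denotes restriction to these actions. Thus $y^S$ maps the profiles with support $S$ into $\prod_iV(S_i)$, which has the same dimension. A stage game equilibrium $\sigma$ of $\theta$ with support $S$ satisfies $y^S(\sigma)=\theta^S$. It is *regular* if unused actions are strictly worse and $y^S$ has an invertible derivative at $\sigma$. Below, an equilibrium of $\theta$ always means one of the stage game.

Let the errors $\xi_{i,t}(a)$ be uniform on $[-1,1]$, independent of one another and of $\theta$. Their sizes are fixed numbers $\varepsilon_t\in(0,1]$.

**Assumption 4.2.** $\ \varepsilon:=\sum_t\varepsilon_t<\infty$ *and* $t^{-1}\log\varepsilon_t\to0$.

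At date $t$ the players share a forecast $\sigma_t$, and each plays her best response to it. The attributes of $i$ consistent with the past form the convex set

$$K_{i,t}=\{x\in\Theta_i:\ z_{i,k}\text{ maximizes }x-y_i(\sigma_k)\text{ for all }k<t\}.$$

Let $q_{i,t}(\sigma)$ be the distribution of $i$'s best response to $\sigma$ under $\pi_i(\cdot\mid K_{i,t})$. If $K_{i,t}$ is null, let it be uniform. The forecast must satisfy

$$\sigma_{i,t}(a)\ \propto\ e^{\varepsilon_t\xi_{i,t}(a)}\,q_{i,t}(\sigma_t)(a),\qquad i\in I,\ a\in A_i.\tag{2}$$

With $\varepsilon_t=0$ this is Jordan's process.

**Definition 4.1.** A *forecasting rule* is any Borel choice of a solution $\sigma_t$ of (2) as a function of $(z(t),\xi_0,\dots,\xi_t)$.

Such rules exist, by Brouwer's theorem and measurable selection. Fix one. Each realization $\xi$ then defines a game $g^\xi$ in Nyarko's sense. In it the attributes have law $\pi$, and everyone else believes that $j$ uses the behavior strategy $(\sigma_{j,t})_t$. His condition (GGH) asks that the true law of $(\theta_i,z)$ be absolutely continuous with respect to player $i$'s ex ante belief.

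**Proposition 4.1.** *For every $\xi$, the game $g^\xi$ obeys (GGH). Its forecasts and strategies are also those of an exact Bayesian equilibrium with a common prior and independent types. In that equilibrium each player has an attribute drawn from $\pi_i$ with probability $e^{-2\varepsilon}$, and is otherwise indifferent among all outcomes.*

So the errors need not be read as mistakes. They may describe how the players expect a rare type to behave.

## 5. Observers and Tests

For a finite history $h$ and a mixed profile $\sigma$, let $N_{h,\sigma}$ be the law that plays $h$ and then repeats $\sigma$ independently forever. Write $\sigma^\infty$ when $h$ is empty.

Almost every $\theta$ has finitely many equilibria (Lemma 9.2). For such $\theta$, let $Q_\theta$ be a mixture, with positive weights, of the $N_{h,\sigma}$ over all $h$ and all equilibria $\sigma$ of $\theta$. Its null sets are the events that are null under every form of eventual stationary Nash play.

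**Definition 5.1.** A *Nash test* is a Borel set $\mathcal T\subseteq\Theta\times Z$ such that $N_{h,\sigma}\{z:(\theta,z)\in\mathcal T\}=1$ for every $\theta$, every $h$ and every equilibrium $\sigma$ of $\theta$. A path *passes* at $\theta$ if $(\theta,z)\in\mathcal T$.

A test may use the exact payoffs and the entire path, and need not be computable. Passing it almost surely is a property of the joint law of $(\theta,z)$, and so obeys TIGER.

Our observer knows $\theta$ and the forecasting rule, but not $\xi$. Let $\mathcal C$ be the event that $\sigma_t$ converges. When $\Pr(\mathcal C\mid\theta)>0$, let $P_\theta$ be the law of $z$ given $\theta$ and $\mathcal C$. If forecasts converge almost surely, $P_\theta$ is simply her law of play.

## 6. Rational Learning and Exact Nash Play

### 6.1. The Main Result

**Theorem 6.1.** *In the model of Section 4, under Assumptions 4.1 and 4.2, fix any forecasting rule. For almost every $\theta$ with $\Pr(\mathcal C\mid\theta)>0$:*

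**(a)** *$P_\theta\ll Q_\theta$.*

**(b)** *Almost surely on $\mathcal C$, the limit $\sigma=\lim_t\sigma_t$ is an equilibrium of $\theta$, and*

$$\big\|P_\theta\big((z_t,z_{t+1},\dots)\in\cdot\mid z(t)\big)-\sigma^\infty\big\|\to0.$$

*Moreover:*

**(c)** *For each Nash test and almost every $\xi$, play in $g^\xi$ passes the test almost surely on $\mathcal C$.*

Part (c) makes no reference to an observer. It concerns games with fixed beliefs, in which the path is a deterministic function of the payoffs.

The idea of the proof is as follows. Each forecast cuts the set of possible attributes into one piece for each action. At late dates the relative volumes of the pieces are close to the equilibrium probabilities. The next action depends only on where $\theta_i$ lies relative to this set. The observer knows where $\theta_i$ is, but not where the set is.

The set shrinks exponentially in the relevant directions, while the errors decay more slowly. Over a suitable stretch of dates, the errors can conceal a translation of all the cuts that is much larger than the set remaining at the end. For the observer, the relative position of $\theta_i$ is then nearly uniform, as it is for someone who does not know $\theta_i$. The main work is to make the approximation errors summable, uniformly over the possibly very thin shapes of the sets.

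### 6.2. Convergence of Forecasts

A rule may alternate between two equilibria forever, so the restriction to $\mathcal C$ cannot simply be dropped. In the following cases it costs nothing.

**Proposition 6.2.** *Maintain Assumptions 4.1 and 4.2.*

**(a)** *Under every rule, $\Pr(\mathcal C\mid\theta)=1$ for almost every $\theta$ that has a unique equilibrium. If there are two players and $u_1+u_2=0$, this covers almost every $\theta$.*

**(b)** *Let $\sigma^0$ be a regular equilibrium of $\theta^0$. There is $r>0$ such that, if each $\Theta_i$ lies within $r$ of $\theta_i^0$, some rule makes $\sigma_t$ converge almost surely to the equilibrium of $\theta$ that continues $\sigma^0$.*

Part (b) and Theorem 6.1 give a purification theorem in which one draw of the payoffs serves for the infinite horizon. No stability of $\sigma^0$ is required.

### 6.3. The Observer Who Knows the Beliefs

The null set of errors in Theorem 6.1(c) must depend on the test. The following complement shows that this is no defect of Bayesian learning. It is in the spirit of the impossibility results of Hart and Mas-Colell (2006), and ends with a counting argument like that of Nyarko's Proposition 6.4. Write $\nu(f)$ for the law of play under a profile $f$ of behavior strategies.

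**Proposition 6.3.** *Let each player use a behavior strategy $f_i(\theta_i)$ that depends measurably on her own attribute only. For almost every $\theta$, the law $\nu(f(\theta))$ is singular with respect to $N_{h,\sigma}$ for every $h$ and every equilibrium $\sigma$ of $\theta$ that is not pure. Hence some Nash test is failed almost surely at almost every $\theta$ with no pure equilibrium.*

Independent private signals and private randomization can be integrated into $f_i(\theta_i)$, as in Nyarko's sparse formulation. The observer's doubt in Theorem 6.1 must therefore concern something that the players share.

## 7. Conclusion

In the model studied here, Nyarko's axiom leaves room for a strong statement about actual play. When forecasts converge, play merges with exact equilibrium play for an observer who knows the game and almost knows the beliefs. The failure of Bayesian learners to randomize is visible to an observer who knows their beliefs exactly, and an arbitrarily small doubt can hide it.

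I have not treated positive discount factors, or private uncertainty about every entry of the payoff matrix. Nor have I shown that doubt about finitely many parameters of the prior, which suffices in Example 2.1, suffices in general.

## 8. Appendix A: The Example

**Proof of Proposition 2.1.** Let $W=[x-\eta,x]\times[y-\eta,y]$ with $\eta\le1/12$, and fix a history $h$ of length $t$. The intervals are updated as follows:

- TOP sends $(\alpha,k)$ to $(\alpha,kp)$, and BOTTOM sends it to $(\alpha+kp,\,k(1-p))$.
- LEFT sends $(\beta,l)$ to $(\beta+l(1-q),\,lq)$, and RIGHT sends it to $(\beta,\,l(1-q))$.

Together with (1), these rules define all quantities along $h$ as smooth functions of $(\alpha,\beta)\in W$, whether or not that prior generates $h$. All $p_j,q_j$ lie in $[1/4,3/4]$, so $k_j,l_j\le\eta(3/4)^j$.

Suppose that the gradients of $p_j$ and $q_j$ have norm at most 2 for $j<n$. Then $|\nabla k_j|\le8jk_j$ for $j\le n$, and

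$$|\nabla\alpha_n-(1,0)|\le\sum_{j<n}k_j(8j+2)\le C\eta.$$

The corresponding bounds hold for $l_j$ and $\beta_n$. Differentiating (1) bounds the gradients of $p_n$ and $q_n$ by $(1+C\eta)/(1-\eta)$, which is at most 2 for small $\eta$. So the bounds hold for all $n$.

The map $\Phi(\alpha,\beta)=(\alpha_t,\beta_t)$ thus has derivative within $C\eta$ of the identity on the convex set $W$. It is injective, with Jacobian at least $1-C\eta$.

Now suppose that $(\alpha,\beta)$ generates $h$. Then $x$ and $y$ lie in all the intervals, so $|p_j-y|\le l_j$ and $|q_j-x|\le k_j$. Factor $N(h)=N_A(h)N_B(h)$ into the probabilities of the two players' action sequences. Multiplying the update factors gives

$$k_t\le\eta e^{12\eta}N_A(h),\qquad l_t\le\eta e^{12\eta}N_B(h).$$

Since $x-k_t\le\alpha_t\le x$ and $y-l_t\le\beta_t\le y$, the point $\Phi(\alpha,\beta)$ lies in a fixed rectangle of area $\eta^2e^{24\eta}N(h)$. A change of variables gives $P(h)\le e^{24\eta}(1-C\eta)^{-1}N(h)$. This bound is uniform over cylinders, so it extends to Borel sets. ∎

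## 9. Appendix B: Proofs

The letter $C$ denotes constants that may change from line to line.

**Proof of Proposition 4.1.** For a history $h$ of length $t$, let $r_j(h)=\prod_{k<t}\sigma_{j,k}(z_{j,k})$. The corresponding product of the $q_{j,k}(\sigma_k)$ is $\pi_j(K_{j,t})$. By (2), $r_j(h)\ge e^{-2\varepsilon}\pi_j(K_{j,t})$. Hence

$$\frac{r_j(h)-e^{-2\varepsilon}\pi_j(K_{j,t})}{1-e^{-2\varepsilon}}$$

is nonnegative and equals one at the empty history. Its value at $(h,a)$ depends on $a$ only through $a_j$, and sums over $a_j$ to its value at $h$. It is therefore the realization plan of a behavior strategy.

Give this strategy to the indifferent type of $j$. The mixture over $j$'s types then has realization plan $r_j$, so the forecasts are Bayesian and every type optimizes. Player $i$'s belief about $(\theta_i,z)$ is at least $e^{-2\varepsilon|I|}$ times the true law in $g^\xi$, which gives (GGH). ∎

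### 9.1. Preliminaries

**Lemma 9.1.** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $X$ have a density on $K$ whose values differ by a factor of at most $\Lambda$. If a nonzero linear function $\ell$ has range of length $w$ on $K$, then $\ell(X)$ has density at most $\Lambda d/w$.*

**Proof.** Normalize $\ell$ to be a coordinate. Take a section of $K$, and the two cones over it with vertices at a minimizer and a maximizer of $\ell$. They lie in $K$, and their total volume is $w/d$ times the area of the section. ∎

**Lemma 9.2.** *Almost every $\theta$ has finitely many equilibria, all regular. Almost surely, every cluster point of $(\sigma_t)$ is an equilibrium of $\theta$.*

**Proof.** Both facts are standard. By Sard's theorem, almost every $\theta^S$ is a regular value of $y^S$, and so has countably many preimages. For each preimage, a tie with an unused action confines the remaining coordinates of $\theta$ to a null set. Regular equilibria are isolated, and the equilibrium set is compact.

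For the second fact, fix $\xi$ and a ball $W$ from a countable base, with $\pi_i(W)>0$. The law of play given $\theta_i\in W$ is absolutely continuous with respect to the unconditional law. The theorem of Blackwell and Dubins (1962) says that if $P\ll Q$, their conditional laws of the future merge in total variation, $P$-almost surely.

So on $\{\theta_i\in W\}$, the vector $q_{i,t}(\sigma_t)$ approaches the distribution of best responses of types in $W\cap K_{i,t}$. By (2), so does $\sigma_{i,t}$. These responses are within $\operatorname{diam}W$ of optimal for $\theta_i$. Let $W$ shrink to $\theta_i$. ∎

### 9.2. Cutting a Cell

Fix a set $S$ with $m\ge2$ elements, and put $d=m-1$. A *cell* is a compact set $D\subset V(S)$ with nonempty interior, defined by finitely many inequalities $v^{ab}\le\text{constant}$. Let $w_{ab}(D)$ be the length of the range of $v^{ab}$ on $D$. These widths satisfy the triangle inequality. Define

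$$|v|_D=\max_{a\ne b}\frac{|v^{ab}|}{w_{ab}(D)},\qquad B_D=\{v:|v|_D\le1\}.$$

Then $D-D\subseteq B_D$.

A cut $y$ divides $D$ into pieces $D(y,a)=\{v\in D:a\text{ maximizes }v-y\}$. Let $F_D(y)$ be the vector of their relative volumes, and $J_D(y)$ the absolute Jacobian determinant of $F_D$. Fix $\rho\in(0,1/m]$ and put $c=\rho/d\le1/2$. Call $y$ *balanced* for $D$ if all coordinates of $F_D(y)$ are at least $\rho$. In this subsection and the next, constants depend only on $m$ and $\rho$.

**Lemma 9.3.** *Let $D$ be a cell, and in (a)–(c) let $y$ be balanced for $D$.*

**(a)** *Each $y^{ab}$ is at least $cw_{ab}(D)$ from both ends of the range of $v^{ab}$, so $y+cB_D\subseteq D$. Passing from $D$ to $D(y,a)$ multiplies every width by at least $c$, and each $w_{ab}$ by at most $1-c$.*

**(b)** *Obtain $\tilde D$ by changing each constant in a list of inequalities defining $D$ by at most $\eta$ times the corresponding width. If $\eta$ is below a fixed positive constant, then $\tilde D$ is a cell with $y$ in its interior, and*

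$$|\cdot|_D\le2|\cdot|_{\tilde D},\qquad |F_{\tilde D}(y)-F_D(y)|\le C\eta,\qquad J_{\tilde D}(y)\ge(1-C\eta)J_D(y).$$

**(c)** *If $y'$ is also balanced for $D$, then $|y-y'|_D\le C|F_D(y)-F_D(y')|$.*

**(d)** *Every probability vector $q$ with coordinates at least $\rho$ equals $F_D(y)$ for exactly one $y$.*

**Proof.** (a) By Lemma 9.1, each width of each piece is at least $c$ times that of $D$. The pieces for $a$ and $b$ lie on opposite sides of the hyperplane $v^{ab}=y^{ab}$. The assertions follow.

(b) By (a), each inequality on $v^{ab}$ has slack at least $cw_{ab}$ at $y$. Hence

$$(1-\eta/c)(D-y)\ \subseteq\ \tilde D-y\ \subseteq\ (1+\eta/c)(D-y).\tag{3}$$

The pieces, and the walls between them, are intersections of the cell with cones at $y$. So their volumes and areas change by factors $1+O(\eta)$, as do the widths.

For $b\ne a$, the derivative of $\operatorname{vol}D(y,a)$ in $y(b)$ is the area of the wall $D(y,a)\cap D(y,b)$, measured in difference coordinates. (The area is one when $d=1$.) Moving $y$ amounts to translating $D$, so the argument for (3) shows that these areas are continuous on the interior of $D$. Thus $F_D$ is $C^1$ there.

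Up to sign and the factor $1/\operatorname{vol}D$, its derivative is the graph Laplacian weighted by wall areas. By the matrix-tree theorem, $J_D$ is $(\operatorname{vol}D)^{-d}$ times a sum of products of $d$ wall areas. This gives the last inequality.

(c) Put $\delta=y'-y$ and $r=|\delta|_D\le1$. Suppose $r>0$, and choose $a,b$ with $\delta^{ab}=rw_{ab}$. Let

$$f(e)=-\tfrac c2\min(w_{ea},w_{eb}),$$

so that $f\in\frac c2B_D$ and $f^{ab}=0$. For $g\in\frac c2B_D$, the point $v=y+f+g$ lies in $D$, and $v-y$ attains its maximum at $a$ or $b$. If $0<g^{ab}<rw_{ab}$, then $a$ maximizes $v-y$ but not $v-y'$.

On the symmetric convex body $\frac c2B_D$, the marginal of $g^{ab}$ is symmetric and unimodal, by Brunn's theorem. Its range lies in $[-w_{ab},w_{ab}]$. So these points $v$ have volume at least $\frac r2(\frac c2)^d\operatorname{vol}D$.

Apart from ties, a point that changes its action when $y$ becomes $y'$ moves to an action with strictly smaller $\delta$. Let $U=\{e:\delta(e)\ge\delta(a)\}$. No point enters $U$, and every point that abandons $a$ leaves $U$. Hence $F_D(y)(U)-F_D(y')(U)\ge\frac r2(\frac c2)^d$.

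(d) Let $v$ be uniform on $D$, normalized to have coordinate sum zero. The function $y\mapsto E\max_a(v-y)(a)+q\cdot y$ is convex and coercive on $V(S)$. Its gradient is $q-F_D(y)$, which vanishes at a minimizer. Uniqueness follows from (c). ∎

### 9.3. A Benchmark Process

Fix a probability vector $p$ on $S$ with coordinates at least $2e^2\rho$. Using one player's errors, define the *target*

$$\hat q_t(a)\propto p(a)e^{-\varepsilon_t\xi_t(a)},\qquad a\in S.\tag{4}$$

Its coordinates are at least $2\rho$, and $|\hat q_t-p|\le C\varepsilon_t$. The class of $\xi_t$ in $V(S)$ has density $2^{-m}(2-|v|)_+$. So $\hat q_t$ has a density $\varphi_t$ on the simplex, with Lipschitz constant at most $C\varepsilon_t^{-m}$.

The *benchmark from $(D,x)$ at date $s$* starts with $D_s=D$ and $x\in D$. At each $t\ge s$, it takes the cut $\hat y_t$ with $F_{D_t}(\hat y_t)=\hat q_t$. It plays the maximizer $a_t$ of $x-\hat y_t$ and sets $D_{t+1}=D_t(\hat y_t,a_t)$. By Lemma 9.3 and a change of variables, the conditional density of $\hat y_t$ is

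$$\varphi_t(F_{D_t}(y))\,J_{D_t}(y).\tag{5}$$

Put $\lambda=(1-c)^\rho$, and let $M$ be an integer with $\lambda^M\le c^3$. The next lemma says that the benchmark forgets the position of $x$.

**Lemma 9.4.** *Let $n$ exceed a fixed constant, let $s+Mn\le s'\le s''$, and suppose that $x+2\lambda^nB_D\subseteq D$. Let $R$ be the event that every action has frequency at least $\rho$ in both $[s,s+n)$ and $[s,s')$. Let $L'$ and $L''$ be the laws of the benchmark actions on $[s,s')$ and $[s,s'')$. Then*

$$\|L''-L'\otimes p^{\otimes(s''-s')}\|\le C\Big(\Pr(R^c)+c^n\sum_{s\le t<s+n}\varepsilon_t^{-m}+\sum_{s'\le t<s''}\varepsilon_t\Big).$$

**Proof.** Put $\eta=c^{2n}$, which is less than $\lambda^n$.

*Step 1: a small translation of $x$ is nearly invisible.* Let $\delta\in\eta B_D$. The benchmark from $(D,x+\delta)$ plays the same actions as the benchmark from $(D-\delta,x)$. Couple the latter with the benchmark from $(D,x)$, making their cuts agree with maximal probability at each date. While the cuts agree, so do the actions.

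Suppose they have agreed before a date $t<s+n$. The two cells are given by lists of inequalities whose constants differ by at most

$$\eta w_{ab}(D)\le c^nw_{ab}(D_t),$$

by Lemma 9.3(a). By Lemma 9.3(b) and (5), the density of the translated process's cut, at any $y$ balanced for $D_t$, is at least

$$\big(\varphi_t(F_{D_t}(y))-C\varepsilon_t^{-m}c^n\big)(1-Cc^n)J_{D_t}(y).$$

The integral of $J_{D_t}$ over balanced cuts is at most the volume of the simplex. So the cuts at date $t$ differ with probability at most $C\varepsilon_t^{-m}c^n$.

Suppose the first $n$ cuts agree and $R$ occurs. Let $\Gamma$ be the intersection of the $n$ chosen cones. By Lemma 9.3(a), $D\cap\Gamma\subseteq x+\lambda^nB_D$, which lies in the interiors of both $D$ and $D-\delta$. Since $\Gamma$ is convex, both cells now equal $\Gamma$, and the processes coincide from then on. Their laws of actions therefore differ by at most

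$$\kappa:=\Pr(R^c)+Cc^n\sum_{s\le t<s+n}\varepsilon_t^{-m}.$$

*Step 2: average over translations.* Draw $\delta$ uniformly from $\eta B_D$, independently of the errors, and run the benchmark from $(D,x+\delta)$. Its law of actions is within $\kappa$ of the original law. Given the errors and actions before $s'$, the point $x+\delta$ is uniform on $(x+\eta B_D)\cap D_{s'}$.

On $R$ we have $D_{s'}\subseteq x+\delta+c^{3n}B_D$. This set lies in $x+\eta B_D$ unless $|\delta|_D>(1-c^n)\eta$, which has probability at most $dc^n$. So the event $D_{s'}\subseteq x+\eta B_D$ has probability at least $1-2\kappa-dc^n$.

This event is determined by the errors and actions before $s'$. On it, $x+\delta$ is conditionally uniform on $D_{s'}$. Given also the later errors, the later actions are then independent with laws $\hat q_t$. The bound $|\hat q_t-p|\le C\varepsilon_t$ and the triangle inequality finish the proof. ∎

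### 9.4. The Actual Process

**Lemma 9.5.** *Almost surely on $\mathcal C$, the following holds. Let $\sigma=\lim\sigma_t$, and let $S$ be its support. Let $D_{i,t}$ be the projection of $K_{i,t}$ on $V(S_i)$, and put $y_{i,t}=y_i^S(\sigma_t)$. The empirical frequencies converge to $\sigma$, and there is an integer $N$ such that for all $t\ge N$:*

**(i)** *$z_t\in S$.*

*For every $i$ with $|S_i|\ge2$:*

**(ii)** *$D_{i,t}$ and $D_{i,t+1}$ are cells, $D_{i,t+1}=D_{i,t}(y_{i,t},z_{i,t})$, and*

$$\theta_i^S+(t+1)^{-2}B_{D_{i,t+1}}\subseteq D_{i,t+1};$$

**(iii)** *$|F_{D_{i,t}}(y_{i,t})-\hat q_{i,t}|\le e^{-t/N}$, where $\hat q_{i,t}$ is the target (4) with $p=\sigma_i$.*

**Proof.** Constants here may depend on the realization, and estimates are for large $t$. Write $q_{i,t}$ for $q_{i,t}(\sigma_t)$.

*Step 1: the projections shrink exponentially.* Given $\xi$ and $z(t)$, the attribute $\theta_i$ has law $\pi_i(\cdot\mid K_{i,t})$, and $z_{i,t}$ has law $q_{i,t}\to\sigma_i$. The strong law for martingale differences gives convergence of frequencies. By Lemma 9.2, $\sigma$ is a regular equilibrium of $\theta$, which gives (i).

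Almost surely $\theta_i$ is interior to every $K_{i,t}$. By Lemma 9.1 and Borel–Cantelli, the distance of $\theta_i^{ab}$ from either end of its range on $K_{i,t}$ is eventually at least $t^{-2}$ times the length of that range.

For distinct $a,b\in S_i$, both $q_{i,t}(a)$ and $q_{i,t}(b)$ are bounded below. By Lemma 9.1, $y_{i,t}^{ab}$ lies in the range of $x^{ab}$ on $K_{i,t}$, a fixed fraction away from its ends. So each play of $a$ shrinks this range by a fixed factor. Hence $d_t:=\max_i\operatorname{diam}D_{i,t}$ decays exponentially, and

$$|y_{i,t}-\theta_i^S|\le d_t.\tag{6}$$

*Step 2: proof of (ii).* Choose $t_0$ and $r>0$ so that the ball of radius $r$ about $\theta_i$ has two properties. It lies in $K_{i,t_0}$. Against every $\sigma_t$ with $t\ge t_0$, its members strictly prefer each action in $S_i$ to each action outside.

Obtain $G_t$ from $K_{i,t_0}$ by imposing only those constraints from dates in $[t_0,t)$ that compare the action played with an action outside $S_i$. Then $G_t$ is convex and contains the ball. The other constraints from these dates define a convex set $\Gamma_t\subseteq V(S_i)$, and

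$$K_{i,t}=\{x\in G_t:x^S\in\Gamma_t\}.$$

So $\Gamma_t$ and $D_{i,t}$ agree within distance $r$ of $\theta_i^S$. Once $d_t<r/2$, convexity forces $\Gamma_t=D_{i,t}$. Together with Step 1, this gives (ii).

*Step 3: the posterior is nearly uniform on $D_{i,t}$.* Its density at $v$ is proportional to the integral $\phi(v)$ of the prior density over the section of $G_t$ above $v$. Take $v,v'\in D_{i,t}$ and put $\omega=4d_t/r$. The ball contains a point $x''$ above $v'+(v-v')/\omega$.

The map $x\mapsto(1-\omega)x+\omega x''$ sends the section above $v'$ into the section above $v$, and moves points by $O(d_t)$. Assumption 4.1 gives $\phi(v)\ge(1-Cd_t)\phi(v')$.

Put $b_t=\sum_iq_{i,t}(A_i\setminus S_i)$. It follows that $F_{D_{i,t}}(y_{i,t})$ is within $C(d_t+b_t)$ of $q_{i,t}$. By (2) and (4), both $b_t$ and $|q_{i,t}-\hat q_{i,t}|$ are at most $C|\sigma_t-\sigma|$. So (iii) follows once $|\sigma_t-\sigma|$ is shown to decay exponentially.

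*Step 4: the unused actions.* Conditioning $\sigma_t$ on $S$ changes it by $O(b_t)$. Regularity and (6) therefore give

$$|\sigma_t-\sigma|\le C(d_t+b_t).\tag{7}$$

Fix $i$, an action $e\notin S_i$ and a reference action $o\in S_i$. With $a=z_{i,t}$, put

$$\ell_t=y_i(\sigma_t)^{ea}+\theta_i^{ao},\qquad \underline\ell_t=\min_{t_0\le k<t}\ell_k,\qquad \ell=y_i(\sigma)^{eo}.$$

Since $\theta_i^{ao}=y_i(\sigma)^{ao}$, we have $|\ell_t-\ell|\le C|\sigma_t-\sigma|$.

Every $x\in K_{i,t}$ satisfies $x^{eo}\le\underline\ell_t+d_t$. If $x$ chooses $e$ at date $t$, it also satisfies $x^{eo}\ge\ell_t-d_t$. The range of $x^{eo}$ on $K_{i,t}$ has length at least $r$, because the $e$-coordinate of $\theta_i$ can be varied within the ball. By Lemma 9.1,

$$q_{i,t}(e)\le C(\underline\ell_t-\ell_t+2d_t)_+\le C(\underline\ell_t-\underline\ell_{t+1}+2d_t).\tag{8}$$

If $\ell_k<\ell$ for some $k\ge t_0$, the middle expression is eventually zero. For every other pair $(i,e)$,

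$$0\le\underline\ell_{t+1}-\ell\le C|\sigma_t-\sigma|.$$

Let $X_t$ be the sum of $\underline\ell_t-\ell$ over these other pairs. By (7) and (8),

$$b_t\le C(X_t-X_{t+1}+d_t),\qquad X_{t+1}\le C(X_t-X_{t+1}+d_t).$$

The second inequality reads $X_{t+1}\le\frac C{1+C}(X_t+d_t)$. So $X_t$ decays exponentially, and hence so do $b_t$ and $|\sigma_t-\sigma|$. ∎

### 9.5. Proofs of the Results of Section 6

**Proof of Theorem 6.1.** (a) By Fubini's theorem, we may fix $\theta$ for which Lemmas 9.2 and 9.5 hold for almost every $\xi$. All probabilities below are over $\xi$. Fix one of the finitely many equilibria $\sigma$ of $\theta$, with support $S$. It suffices to prove absolute continuity on the event $\sigma_t\to\sigma$.

If $\sigma$ is pure, this follows from Lemma 9.5(i). Otherwise choose $\rho$ so that every positive $\sigma_i(a)$ is at least $2e^2\rho$. Choose $M$ large enough for Lemma 9.4 to apply to each player who mixes.

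*Step 1: localization.* Fix positive integers $N$ and $k_0$. Divide the dates into blocks by

$$t_0=N,\qquad t_{k+1}=t_k+n_k,\qquad n_k=\lceil\gamma t_k\rceil.$$

The number $\gamma>0$ will be chosen in Step 2, depending on $N$ and $\sigma$ but not on $k_0$.

For $k>k_0$, let $E_k$ be the event that:

- statements (i)–(iii) of Lemma 9.5, with this $N$ and $\sigma$, hold at all dates in $[t_{k_0},t_k)$; and
- every action of every $S_i$ has frequency at least $\rho$ in each block within that interval.

The event $E_k$ is determined by the errors before $t_k$. Put $E=\bigcap_kE_k$. Since block lengths are proportional to dates, convergence of frequencies implies convergence of the frequencies within blocks. So the countably many events $E$, as $N$ and $k_0$ vary, cover $\{\sigma_t\to\sigma\}$ up to a null set. We show that $\Pr(z\in\cdot\,,E)\ll Q_\theta$.

*Step 2: play coincides with the benchmark for $M+1$ blocks.* Put $s=t_k$, $s'=t_{k+M}$ and $s''=t_{k+M+1}$. On $E_k$, run for each mixing player the benchmark from $(D_{i,s},\theta_i^S)$ at date $s$, using her actual errors. Let each other player repeat her one action in $S_i$. Given the errors before $s$, these processes are independent across players.

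I claim that for all large $k$, on $E_{k+M+1}$, they play the actual actions throughout $[s,s'')$. Drop the index $i$, and put hats on the benchmark quantities. Suppose the actions agree before $t$, and let

$$\eta_t=\max_{s\le j<t}|y_j-\hat y_j|_{D_t},\qquad\eta_s=0.$$

By (iii), $y_t$ is balanced for $D_t$. While $\eta_t$ is small, Lemma 9.3(b) gives

$$|F_{\hat D_t}(y_t)-\hat q_t|\le C\eta_t+e^{-s/N}.$$

So $y_t$ is also balanced for $\hat D_t$. Parts (c), (b) and (a) of that lemma then give

$$\eta_{t+1}\le C_1(\eta_t+e^{-s/N}),$$

where $C_1\ge1$ depends only on $\rho$ and the numbers of actions.

For large $k$ we have $s''-s\le((1+2\gamma)^{M+1}-1)s$. Choose $\gamma$ so small that $(2C_1)^{s''-s}\le e^{s/(2N)}$. The recursion then yields $\eta_{t+1}\le e^{-s/(2N)}$. For large $k$ this is as small as the argument requires, and is less than $(t+1)^{-2}$.

By (ii), $\theta^S+y_t-\hat y_t$ is therefore interior to $D_t(y_t,z_t)$. So $z_t$ is the unique maximizer of $\theta^S-\hat y_t$. The claim follows by induction.

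*Step 3: summation.* Define the subprobability $L_k(h)=\Pr(z(t_k)=h,\,E_k)$, and put $e_k=\Pr(E_k\setminus E_{k+M+1})$. The events $E_k$ decrease, so $\sum_ke_k\le M+1$.

On $E_k$, continue the actual history at $s$ by the benchmark actions up to $s'$, or up to $s''$. By Step 2, the resulting subprobabilities are within $e_k$ of $L_{k+M}$ and $L_{k+M+1}$ respectively.

Apply Lemma 9.4 to each mixing player with $n=n_k$, conditionally on the errors before $s$. Its hypothesis on $x$ follows from (ii), since $t_k^{-2}\ge2\lambda^{n_k}$ for large $k$. Its event $R$ holds on $E_{k+M+1}$, so the conditional probability of $R^c$ integrates over $E_k$ to at most $e_k$. Summing over players, we obtain

$$\big\|L_{k+M+1}-L_{k+M}\otimes\sigma^{\otimes n_{k+M}}\big\|\le C\Big(e_k+2^{-n_k}\!\!\sum_{t_k\le t<t_{k+1}}\!\!\varepsilon_t^{-|A|}+\!\!\sum_{t_{k+M}\le t<t_{k+M+1}}\!\!\varepsilon_t\Big).$$

The second term is summable because $n_k\ge\gamma t_k$ and $\log\varepsilon_t=o(t)$. The third is summable because $\sum_t\varepsilon_t<\infty$.

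So the measures $L_k\otimes\sigma^\infty$ on $Z$ converge in total variation. On each cylinder their values tend to those of $\Pr(z\in\cdot\,,E)$, which is therefore the limit. Each $L_k\otimes\sigma^\infty$ is a finite combination of the $N_{h,\sigma}$, and vanishes on $Q_\theta$-null sets. So does the limit. This proves (a).

(b) The limit is an equilibrium by Lemma 9.2. Each component $N_{h,\sigma}$ of $Q_\theta$ is absolutely continuous with respect to $Q_\theta$. By Blackwell–Dubins, $Q_\theta$-almost surely, the $Q_\theta$-law of the future tends in total variation to $\sigma^\infty$, where $\sigma$ is the limiting frequency of the path.

By (a), this also holds $P_\theta$-almost surely, and $P_\theta$ merges with $Q_\theta$. By Lemma 9.5, the limiting frequency is $\lim\sigma_t$.

(c) The paths that fail a Nash test at $\theta$ form a $Q_\theta$-null set. By (a), the event that $\mathcal C$ occurs and the test is failed has probability zero over $(\theta,\xi)$. Apply Fubini's theorem. ∎

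**Proof of Proposition 6.2.** (a) The first assertion follows from Lemma 9.2. If $u_1+u_2=0$, the game has the same equilibria as the zero-sum game with payoff $u_1(a)+\theta_1(a_1)-\theta_2(a_2)$. Its equilibrium set is convex. It is finite for almost every $\theta$, and is then a singleton.

(b) Let $S$ be the support of $\sigma^0$, and let $O$ be the product of the closed balls of radius $r$ about the $(\theta_i^0)^S$. For small $r$, the map $y^S$ has a local inverse $\psi$ on $O$, with values near $\sigma^0$. Also, no type in $\Theta_i$ plays outside $S_i$ against a profile in $\psi(O)$.

Fix a history at which no $K_{i,t}$ is null. For $y\in O$, let $\Phi_i(y)$ be the set of cuts in $V(S_i)$ that divide $i$'s posterior in proportion to $\psi_i(y)(a)e^{-\varepsilon_t\xi_{i,t}(a)}$. As in Lemma 9.3(d), this is the nonempty set of minimizers of a convex function. The correspondence $\Phi=\prod_i\Phi_i$ has convex values and a closed graph.

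Each coordinate difference of such a cut lies in the range of that difference on $\Theta_i$, so $\Phi(y)\subseteq O$. Kakutani's theorem gives a fixed point $y$, and $\psi(y)$ solves (2).

Select a solution in $\psi(O)$ measurably at all such histories. The only equilibrium of $\theta$ in the compact set $\psi(O)$ is $\psi(\theta^S)$. By Lemma 9.2, the forecasts converge to it. ∎

**Proof of Proposition 6.3.** We use the Hellinger criterion (Jacod and Shiryaev, 2003, Section IV.2c). Two laws $P,Q$ on $Z$ fail to be singular if and only if the following event has positive $Q$-probability: $P(z(t))>0$ for all $t$, and the squared Hellinger distances between their one-step forecasts have a finite sum.

All regular equilibria with support $S$ are covered by countably many compact sets $O$ of profiles with support $S$, on each of which $y^S$ has a Lipschitz inverse. Fix $h$, $S$, $O$, a player $i$ with $|S_i|\ge2$, and $\theta_{-i}$.

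Define a law $G$ that plays $h$ and then, at each history $h'$, plays a profile $\hat\sigma\in O$ whose image under $y^S$ is nearest to

$$\big(y_i^S(f_{-i}(\theta_{-i})(h')),\ \theta_{-i}^S\big).$$

This law does not depend on $\theta_i$. If $\sigma\in O$ is an equilibrium of $(\theta_i,\theta_{-i})$, then

$$|\hat\sigma-\sigma|\le C\,|f_{-i}(\theta_{-i})(h')-\sigma_{-i}|.$$

Suppose that $\nu(f(\theta))$ and $N_{h,\sigma}$ are not singular. By the criterion, the right side is square summable with positive $N_{h,\sigma}$-probability. Profiles in $O$ are bounded below on $S$, so the criterion also shows that $G$ and $N_{h,\sigma}$ are not singular.

The laws $N_{h,\sigma}$ for different $\sigma$ are carried by disjoint sets. So this can happen for only countably many $\sigma$. Each of them determines $\theta_i^S=y_i^S(\sigma)$, which confines $\theta_i$ to a null set. Fubini's theorem and a countable union give the first assertion.

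For the test, choose the weights in $Q_\theta$ measurably. If all equilibria of $\theta$ are regular and none is pure, and $\nu(f(\theta))\perp Q_\theta$, accept $z$ exactly when $\nu(f(\theta))(z(t))/Q_\theta(z(t))\to0$. At every other $\theta$, accept all paths. By singularity, the first event has $Q_\theta$-probability one and $\nu(f(\theta))$-probability zero. ∎
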